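# A Fourth-Root Law for Private Teacher Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In PATE, $n$ teachers label a student's queries under differential privacy. Queries with a clear consensus are nearly free, but known aggregators for arbitrary teachers need about $\sqrt k$ teachers to answer $k$ contested queries. We determine how much can be saved when contested queries split the teachers in similar ways, and this similarity is itself private.

The task is to return the majority label whenever it has at least $(1/2+\alpha)n$ votes, and never to return a label that lacks a majority. Suppose the vote vectors of the contested queries lie in $r$ unknown Hamming balls of radius $w\alpha n$, where $k^{1/3}\le r\le k$ and $w\le1$. For adaptive students, $\varepsilon\le1$ and $\delta\le1/(100n)$, we prove that
$$n\approx\frac{(kr)^{1/4}+\sqrt{kw}}{\alpha\varepsilon}$$
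teachers are necessary and sufficient, up to logarithmic factors. Our aggregator runs in polynomial time, is not told $r$ or $w$, and is $(\varepsilon,\delta)$-differentially private on all inputs. The clustering assumption is used only for accuracy.

## 1 Introduction

PATE (Papernot et al., 2017; 2018) trains teachers on disjoint parts of a sensitive dataset, and a student learns from their privately aggregated votes. Its appeal is that the teachers may be arbitrary models. Its cost is the size of the ensemble, since every teacher needs enough data to be accurate.

Papernot et al. (2018) made PATE scale by showing that queries with a strong consensus use almost none of the privacy budget. The remaining, *contested*, queries are the bottleneck. Their costs are added up one at a time, so $k$ of them call for about $\sqrt k$ teachers.

Contested queries need not be unrelated. Many renderings of one ambiguous character may look different as images and yet divide the teachers in nearly the same way. If $k$ queries divide the teachers in only $r$ ways, one might hope to pay for $r$ queries and use $\sqrt r$ teachers. However, a cache keyed on votes is not private, because a single teacher can decide whether two queries receive the same votes.

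We determine what such hidden repetition is worth. Call the vector of all teachers' votes on a query its *ballot*. For adaptive students, $\varepsilon\le1$ and $\delta\le1/(100n)$, the following bounds are tight up to logarithmic factors. Here $\alpha$ is the margin above one half at which a majority must be reported.

| The $k$ contested ballots | Optimal $\alpha\varepsilon n$ |
|---|---|
| are arbitrary (previously known) | $\sqrt k$ |
| take $r\le k$ distinct values | $\min\{r,(kr)^{1/4}\}$ |
| lie in $r$ balls of radius $w\alpha n$, with $k^{1/3}\le r\le k$, $w\le1$ | $(kr)^{1/4}+\sqrt{kw}$ |
| lie in $(9/w)^D$ such balls for every $w\le1$, with $D\ge1$ | $k^{(D+1)/(2D+4)}$ |

Thus, for $r\ge k^{1/3}$, exact repetition costs the geometric mean of $\sqrt k$ and $\sqrt r$.

The upper bounds come from a new aggregator. It answers a query by secretly consulting a nearby earlier query. Occasionally it *audits* that choice and charges the few teachers who could have influenced it. The resulting guarantee is worst-case, so there is no data-dependent privacy cost to sanitize.

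The lower bounds come from an adaptive attack. The student keeps asking a small set of queries, and replaces one only after it has leaked a bit about the teachers.

Section 2 discusses related work and Section 3 gives the model. Section 4 presents the aggregator, Section 5 the lower bound and consequences, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

The sparse vector technique answers many queries with about $\sqrt k$ teachers when only $k$ are contested (Bun et al., 2017; Bassily et al., 2018; Liu et al., 2021). Fingerprinting codes show that this is optimal for arbitrary ballots (Tardos, 2008; Bun et al., 2014). To our knowledge, $\sqrt k$ was also the best known bound for black-box teachers with clustered ballots.

Stronger bounds are known when structure is *public*. Private multiplicative weights (Hardt and Rothblum, 2010) and chaining (Błasiok et al., 2019) use a known data universe. Private caches (Kostopoulou et al., 2023) use the descriptions of queries. Yan (2026) retrains teachers within a known concept class. Unknown *linear* structure is studied by Singhal and Steinke (2021), and Gaucher et al. (2026) show that an unknown covariance makes private mean estimation harder.

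We borrow several tools. Retiring individuals whose budgets are spent comes from Kaplan et al. (2021) and Feldman and Zrnic (2021). The closest ancestor of our audit is the boundary wrapper of Cohen and Lyu (2023), which triggers a charge with probability tied to the uncertainty of an answer. We also use the exponential mechanism (McSherry and Talwar, 2007), the extension formula of McShane (1934), and the girth argument for greedy spanners (Althöfer et al., 1993).

Our attack combines the chain structure of the Boneh and Shaw (1998) code with Tardos codes. At its two extremes it recovers their cubic and quadratic lengths. Adaptive fingerprinting attacks were developed by Hardt and Ullman (2014) and Steinke and Ullman (2015). We use adaptivity for a different purpose, which is to limit the number of distinct ballots.

## 3 Background and Overview

### 3.1 Teachers and Ballots

Teachers are functions $f_1,\dots,f_n$ from some domain to $m\ge2$ classes. The ballot of a query $x$ is $v=(f_1(x),\dots,f_n(x))$. Write $n_c(v)$ for the number of votes for class $c$, and $q(v)=\max_c n_c(v)$.

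A student chooses up to $T$ queries adaptively. An *aggregator* receives each ballot in turn and answers with a class or $\bot$. Fix a margin $\alpha\in(0,1/4]$.

**Definition 1.** A class is a *valid* answer to $v$ if it has more than $n/2$ votes. The answer $\bot$ is valid if $q(v)<(1/2+\alpha)n$. The ballot is *contested* if $q(v)<(1/2+2\alpha)n$.

**Definition 2.** A sequence of ballots is *$(k,r,w)$-clustered* if at most $k$ of its entries are contested, and these lie in a union of at most $r$ Hamming balls of radius $w\alpha n$.

An aggregator *handles* a family of sequences with failure probability $\beta$ if the following holds for all teachers and students. With probability at least $1-\beta$, the $t$-th answer is valid for every $t$ such that $(v_1,\dots,v_t)$ belongs to the family.

### 3.2 Differential Privacy and Rényi Differential Privacy

An aggregator is $(\varepsilon,\delta)$-differentially private if, for every student and any two ensembles differing in one teacher, the laws $Q,Q'$ of the answers satisfy $Q'(S)\le e^\varepsilon Q(S)+\delta$ for all events $S$. This must hold whether or not the ballots are clustered. Throughout, $0<\varepsilon\le1$.

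The Rényi divergence is $D_\lambda(Q'\|Q)=\frac1{\lambda-1}\ln\mathbb E_Q[(dQ'/dQ)^\lambda]$. We use two facts from Mironov (2017).

- A bound $D_\lambda\le\varepsilon_0$ for all neighbors implies $(\varepsilon_0+\frac{\ln(1/\delta)}{\lambda-1},\delta)$-differential privacy.
- Adding $\mathcal N(0,\sigma^2I)$ to two vectors at Euclidean distance at most $\sqrt2$ gives divergence at most $\lambda/\sigma^2$.

Tilde notation hides logarithmic factors and, in lower bounds, an additive constant.

## 4 An Aggregation Mechanism for Clustered Ballots

**Theorem 3.** Let $1\le r\le k\le T$, $w\in[0,1]$ and $\delta,\beta\in(0,1/3]$, and put $\Lambda=\ln(9mT^2/(\beta\delta))$. There is an absolute constant $C$ such that an $(\varepsilon,\delta)$-differentially private aggregator handles $(k,r,w)$-clustered sequences with failure probability $\beta$ in each of these cases:

(a) $\alpha\varepsilon n\ge C\Lambda^{5/2}\big((kr)^{1/4}+\sqrt{kw}+k^{1/3}\big)$;

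(b) $w\le1/(300r)$ and $\alpha\varepsilon n\ge C\Lambda^2r$.

It uses $\mathrm{poly}(n,m)$ arithmetic and sampling operations per query. In case (a) it does not depend on $r$ or $w$.

The term $k^{1/3}$ is redundant when $r\ge k^{1/3}$. Uncontested queries enter only through $\ln T$.

### 4.1 Pivots

The aggregator has one free parameter, a resolution $R$. Set
$$\Delta=\frac{\alpha n}{25},\qquad \kappa=\frac R\Delta,\qquad b=\frac R\Lambda,\qquad \lambda=1+\frac{2\ln(1/\delta)}\varepsilon,\qquad \rho=\frac\varepsilon{2\lambda},$$
$$B=\frac{\rho b^2}{1200},\qquad \sigma=\frac{\Delta}{\sqrt{2\Lambda}},\qquad r_{\max}=\lfloor\rho\sigma^2/2\rfloor .$$
We require
$$50\lambda\Lambda\le R\le\Delta/3. \tag{1}$$

The aggregator keeps a set $W$ of active teachers, initially everyone, and a charge for each teacher, initially zero. It also keeps a graph $G$, initially empty, whose vertices are earlier rounds called *pivots*. A pivot $u$ stores its ballot $v_u$ and a noisy histogram $g_u$. Let $c_u=\arg\max_c g_u(c)$ and $\hat q_u=\max_c g_u(c)$.

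The noise in $\hat q_u$ may be much larger than $R$, so we smooth it along $G$. Let $\mu\ge0$ be the least number such that
$$\hat q_u-\hat q_{u'}\le4\Delta+\mu\,\mathrm{dist}_G(u,u')$$
for all connected $u,u'$. Put $y_u=\min_{u'}\{\hat q_{u'}+\mu\,\mathrm{dist}_G(u,u')\}$, minimizing over the component of $u$. Then, for connected $u,u'$,
$$\hat q_u-4\Delta\le y_u\le\hat q_u,\qquad |y_u-y_{u'}|\le\mu\,\mathrm{dist}_G(u,u'). \tag{2}$$
Finally, define the angle
$$\vartheta_u=\frac\pi2\,\mathrm{clip}_{[0,1]}\Big(\frac{y_u-n/2-5\Delta}{10\Delta}\Big).$$
These quantities are recomputed in every round.

### 4.2 The Pivot-GNMax Aggregator

Given a ballot $v$, the aggregator has three kinds of *option*: consult a pivot, report a consensus class, or create a pivot. The last is written $\star$. Each option $o$ has teacher weights $z_j(o)$, an offset $\theta(o)$ and an output distribution $P_o$.

| Option | $z_j(o)$ | $\theta(o)$ | $P_o$ |
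|---|---|---|---|
| pivot $u$ | $\mathbf 1[v(j)\ne v_u(j)]$ | $0$ | $c_u$ with probability $\sin^2\vartheta_u$, else $\bot$ |
| class $c$ | $\kappa\,\mathbf 1[v(j)\ne c]$ | $\kappa(49\Delta-n/2)$ | always $c$ |
| $\star$ | $0$ | $2R$ | always $\star$ |

Let $h(o,o')=\frac12\sum_y\big(\sqrt{P_o(y)}-\sqrt{P_{o'}(y)}\big)^2\in[0,1]$ be the squared Hellinger distance.

**Algorithm 1 (Pivot-GNMax, one round).**

1. Compute the scores $s(o)=\theta(o)+\sum_{j\in W}z_j(o)$. Draw $o_0,o_1,o_2$ independently from $\Pi(o)\propto e^{-s(o)/b}$.
2. Draw $Y\sim P_{o_0}$. Independently, with probability $h(o_1,o_2)/2$, *audit* by setting $A=(o_1,o_2)$. Otherwise set $A=\emptyset$.
3. If $\star$ occurs in neither $Y$ nor $A$, answer $Y$. If it occurs and there are already $r_{\max}$ pivots, answer $\bot$. Otherwise create a pivot $u$ with $v_u=v$, and let $g_u$ be the histogram of the active votes plus $\mathcal N(0,\sigma^2I)$. Answer $c_u$ if $\hat q_u>n/2+5\Delta$, and $\bot$ if not.
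4. If there was an audit, charge each $j\in W$ the amount $z_j(o_1)^2+z_j(o_2)^2$. Remove from $W$ every teacher whose total charge exceeds $B$. If $o_1$ and $o_2$ are both pivots, join them in $G$.

**Where the fourth root comes from.** Ignore logarithms. Pivots that are close in $G$ give nearly the same answers, so they are audited with probability about $\kappa^2$. Audits of distant pivots add edges to a graph of large girth, which can happen only $O(r)$ times.

Each audit involves about $R$ teachers and costs each of them $1/R^2$. We can afford to retire $\Delta$ teachers, each with budget $\varepsilon^2$. So we need
$$\varepsilon^2\Delta^2\gtrsim r/\kappa+k\kappa,\qquad\text{with }\kappa\gtrsim w.$$
Taking $\kappa\approx\max\{w,\sqrt{r/k}\}$ gives the law. Appendices A and B make this argument precise.

## 5 Optimality and Consequences

### 5.1 A Matching Lower Bound

**Theorem 4.** Let $1\le r\le k=T$, $w\in[0,1]$, $m=2$ and $\delta\le1/(100n)$. Suppose an $(\varepsilon,\delta)$-differentially private aggregator handles $(k,r,w)$-clustered sequences with failure probability $1/3$. Then, for an absolute constant $c_0>0$,
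$$\alpha\varepsilon n+1\ge c_0\,\frac{\min\{r,(kr)^{1/4}\}}{\ln 2k}.$$
If $w\ge18/r$, then also $\alpha\varepsilon n+1\ge c_0\sqrt{kw}/\ln 2k$.

If $r\ge k^{1/3}$ and $w<18/r$, then $\sqrt{kw}=O((kr)^{1/4})$. Hence Theorems 3 and 4 match for every $w$ when $r\ge k^{1/3}$.

For smaller $r$ they reveal a jump. The optimal $\alpha\varepsilon n$ is $\tilde\Theta(r)$ for $w\le1/(300r)$ and $\tilde\Theta(\sqrt{kw})$ for $w\ge18/r$.

Theorem 4 also holds for mechanisms that can inspect the queries and the teachers themselves (Appendix C.3).

### 5.2 Covering Profiles and Hypothesis Classes

Ballots may be clustered at many scales at once. A single scale then determines the answer.

**Corollary 5.** Let $N$ be nonincreasing on $(0,1]$ with $N(w)\ge9/w$, and let $w_*=\sup\{w\le1:N(w)\ge kw^2\}$. For $\delta\le1/(100n)$, the optimal number of teachers for handling sequences that are $(k,N(w),w)$-clustered for every $w$ satisfies
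$$\alpha\varepsilon n=\tilde\Theta\big(\sqrt{kw_*}\big).$$
In particular, $N(w)=(9/w)^D$ with $D\ge1$ gives $\tilde\Theta(k^{(D+1)/(2D+4)})$.

The same aggregator and attack identify the classes for which polylogarithmically many teachers suffice. Fix $\alpha$, and take $T=k$, $\varepsilon=1$, $\delta=1/(100k)$ and $\beta=1/3$. For a binary class $\mathcal H$, let $n_{\mathcal H}(k)$ be the least $n$ for which some aggregator handles all sequences produced by teachers in $\mathcal H$. As in Section 3, it sees only ballots and must be private for all teachers.

**Corollary 6.** With constants depending on $\mathcal H$ and $\alpha$:

1. If $\mathcal H$ has finite Littlestone dimension, then $n_{\mathcal H}(k)=O(\ln^2 2k)$.
2. If it has infinite Littlestone dimension and finite dual VC dimension $D$, then $\tilde\Omega(k^{1/3})\le n_{\mathcal H}(k)\le\tilde O(k^{(D+1)/(2D+4)})$.
3. If it has infinite VC dimension, then $n_{\mathcal H}(k)=\tilde\Theta(\sqrt k)$.

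## 6 Conclusions

Consensus is not the only property of votes that lowers the cost of privacy. Repeated patterns of disagreement lower it too, even when they must be discovered from the private ballots. Against an adaptive student, the fourth-root law gives the size of this saving.

We have not optimized constants or evaluated the aggregator on trained ensembles. The lower bound uses adaptivity, and the optimal rate for a fixed batch of queries may be smaller. For $r<k^{1/3}$, we locate the jump in $w$ only up to a constant factor.

## A Privacy Analysis

**Proposition 7.** Under (1), Algorithm 1 is $(\varepsilon,\delta)$-differentially private.

Fix two ensembles differing in teacher $i$, and mark the second by primes. We may assume that the student is deterministic. We analyze the *extended transcript*, which lists $Y$, $A$ and any new $g_u$ in each round.

A prefix of this transcript determines the answers, the next query, $G$ and every $P_o$. Together with $f_j$, it also determines the charge and status of teacher $j$. Given a common prefix, the two executions therefore differ only in teacher $i$'s contribution.

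Fix such a prefix and define
$$\zeta(o)=z_i(o)^2\,\mathbf 1[i\in W]+z_i'(o)^2\,\mathbf 1[i\in W'].$$
Let $Z=\zeta(o_1)+\zeta(o_2)$ if the round is audited, and $Z=0$ otherwise. Let $\mathcal L$ be the likelihood ratio of $(Y,A)$, second execution over first. Expectations refer to the first execution. Put $\tau=\lambda(\lambda-1)/b^2$, and note that $3\le\lambda\le b/50$.

The next lemma shows that the audit charges pay for the whole round.

**Lemma 8.** $\mathbb E[\mathcal L^\lambda e^{-150\tau Z}]\le1$.

*Proof.* Abbreviate $h=h(o_1,o_2)$. By symmetry, $\xi:=\mathbb E Z=\mathbb E[h\,\zeta(o_1)]\le2$.

Let $\psi=(s-s')/b$. Since the weights lie in $[0,1]$, we have $|\psi|\le1/b$ and $\psi^2\le\zeta/b^2$. The ratio $\phi=\Pi'/\Pi=e^\psi/\mathbb E e^\psi$ lies in $[e^{-2/b},e^{2/b}]$, and
$$(\phi(o)-1)^2\le e^{4/b}\,\mathbb E(\psi(o)-\psi(o_0))^2\le\frac{2e^{4/b}}{b^2}\big(\zeta(o)+\mathbb E\zeta(o_0)\big).$$
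Hellinger distance is a metric, so $h\le2h(o_0,o_1)+2h(o_0,o_2)$. By independence, $\mathbb E h\cdot\mathbb E\zeta(o_0)=\mathbb E[h\,\zeta(o_0)]\le4\xi$. Writing $\phi_1=\phi(o_1)$ and $\phi_2=\phi(o_2)$, we obtain
$$\Gamma:=\mathbb E[h(\phi_1-1)^2]\le10e^{4/b}\xi/b^2\le11\xi/b^2. \tag{3}$$

*The answer.* If $Q,Q'$ are the two laws of $Y$, then
$$Q'(y)-Q(y)=\tfrac12\mathbb E\big[(\phi_1-\phi_2)(P_{o_1}(y)-P_{o_2}(y))\big].$$
We have $\mathbb E\big(\sqrt{P_{o_1}(y)}+\sqrt{P_{o_2}(y)}\big)^2\le4Q(y)$. Factoring the difference and applying Cauchy–Schwarz gives
$$(Q'(y)-Q(y))^2\le Q(y)\,\mathbb E\Big[(\phi_1-\phi_2)^2\big(\sqrt{P_{o_1}(y)}-\sqrt{P_{o_2}(y)}\big)^2\Big].$$
Hence the chi-squared divergence of $Y$ is at most $2\mathbb E[h(\phi_1-\phi_2)^2]\le8\Gamma$.

*The audit.* The chi-squared divergence of $A$ is
$$\mathbb E\big[\tfrac h2(\phi_1\phi_2-1)^2\big]+\frac{\big(\mathbb E[\frac h2(\phi_1\phi_2-1)]\big)^2}{1-\mathbb E h/2}\le\mathbb E[h(\phi_1\phi_2-1)^2]\le5\Gamma.$$
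The first inequality uses Cauchy–Schwarz and $h\le1$. The second uses $\phi_1\phi_2-1=\phi_2(\phi_1-1)+(\phi_2-1)$ and $\phi\le1.1$.

*Combining the two.* The variables $Y$ and $A$ are independent. Each has likelihood ratio in $[e^{-4/b},e^{4/b}]$, and $\mathcal L\ge e^{-6/b}$. By Taylor's theorem, a ratio in this interval with chi-squared divergence $\chi^2$ has $\lambda$-th moment at most $1+\frac12\lambda(\lambda-1)e^{4\lambda/b}\chi^2$. Using (3) and $\tau\le1/2500$,
$$\mathbb E\mathcal L^\lambda\le e^{80\tau\xi}\le1+85\tau\xi.$$
On the other hand, $\mathcal L^\lambda\ge0.88$. Since $Z\le4$, we also have $1-e^{-150\tau Z}\ge0.88\cdot150\tau Z$. Thus $\mathbb E[\mathcal L^\lambda(1-e^{-150\tau Z})]\ge85\tau\xi$. Subtracting proves the lemma. ∎

*Proof of Proposition 7.* Each new histogram multiplies the conditional $\lambda$-th moment by at most $e^{\lambda(\lambda-1)/\sigma^2}$. Let $\mathcal L_{\le t}$ be the likelihood ratio of the extended transcript after $t$ rounds, and $r_t$ the number of pivots. By Lemma 8,
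$$\mathcal L_{\le t}^\lambda\exp\Big(-150\tau\sum_{t'\le t}Z_{t'}-\lambda(\lambda-1)r_t/\sigma^2\Big)$$
is a supermartingale starting at $1$.

On any transcript, each version of teacher $i$ is charged at most $B+2$. We have $B\ge2$, because $\rho b^2\ge1250\varepsilon\lambda\ge2500\ln3$. Hence $\sum_tZ_t\le4B$, and
$$D_\lambda\le\lambda\big(600B/b^2+r_{\max}/\sigma^2\big)\le\lambda\rho=\varepsilon/2.$$
Since $\ln(1/\delta)/(\lambda-1)=\varepsilon/2$, the claim follows. ∎

## B Utility Analysis

Write $d_W$, $n_c^W$ and $q^W$ for Hamming distance, vote counts and the top count restricted to $W$. Call a sequence *separated* if the following holds for every $W\subseteq[n]$: any chain of at most $r$ of its ballots with consecutive $d_W$-distances at most $6R$ has endpoints at $d_W$-distance at most $\Delta$. Let $C_1=10^5$.

**Proposition 9.** Assume (1), $R\ge2w\alpha n$ and
$$\rho\Delta R\ge C_1\Lambda^2(r+\Lambda). \tag{4}$$
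Then Algorithm 1 handles separated $(k,r,w)$-clustered sequences with failure probability $\beta$. It handles all $(k,r,w)$-clustered sequences if also
$$\rho\Delta^3\ge C_1\Lambda^4kR. \tag{5}$$

*Proof.* Let $p=2\Lambda^2\kappa^2$, and consider three events.

- (E1) Every drawn option has score less than the minimum score of its round plus $R$.
- (E2) Every Gaussian noise coordinate has magnitude at most $\Delta$.
- (E3) Among the first $k$ contested rounds, at most $kp+\Lambda$ have an audit with $h\le p$.

A round has at most $2mT$ options, so (E1) fails with probability at most $6mT^2e^{-\Lambda}$. Event (E2) fails with probability at most $2mTe^{-\Lambda}$. Each round counted in (E3) contributes with conditional probability at most $p/2$. The count $X$ therefore satisfies $\mathbb Ee^X\le e^{kp}$, and (E3) fails with probability at most $e^{-\Lambda}$. These bounds sum to at most $\beta$.

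Assume all three events, and consider a prefix in the relevant family. We show by induction on the round that the answers are valid and at most $\Delta$ teachers are removed. Since $s(\star)=2R$, every drawn option has score less than $3R$.

*Class options.* A drawn class has fewer than $n/2-46\Delta$ active dissenters. It therefore has more than $n/2+45\Delta$ votes and is a valid answer.

On an uncontested ballot, the majority class has score at most $-\kappa\Delta=-R$. Every drawn option then has negative score, so it is a class and hence the majority class. Such a round creates neither a pivot nor an audit.

*Number of pivots.* If $\star$ is drawn, then by (E1) every existing pivot has score greater than $R\ge2w\alpha n$. The current ballot is contested and shares no covering ball with any pivot. So there are at most $r$ pivots. By (4), $r\le r_{\max}$, and the cap never prevents a creation.

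*Pivot options.* By (E2) and the bound on removals, every pivot satisfies, for the current $W$,
$$-\Delta\le g_u(c)-n_c^W(v_u)\le2\Delta\quad\text{for all }c. \tag{6}$$
If $u$ is drawn or newly created, then $d_W(v,v_u)<3R\le\Delta$. Hence $|g_u(c)-n_c(v)|\le3\Delta$ for all $c$. This shows that the answer from a new pivot is valid.

For a drawn pivot, (2) gives two implications.

- If $\vartheta_u>0$, then $\hat q_u>n/2+5\Delta$, so $c_u$ has a majority in $v$.
- If $q(v)\ge n/2+25\Delta$, then $y_u\ge n/2+18\Delta$, so $\vartheta_u=\pi/2$.

Thus every outcome of $P_u$ is valid.

*Smoothness.* The ends of an edge were both within $3R$ of one ballot, and $W$ only shrinks. So they are at $d_W$-distance less than $6R$. By (6),
$$\hat q_u-\hat q_{u'}\le3\Delta+q^W(v_u)-q^W(v_{u'})\le3\Delta+d_W(v_u,v_{u'}).$$
It follows that $\mu\le6R$, and that $\mu=0$ for a separated sequence.

*Number of audits.* At most $r$ audits involve $\star$, since each creates a pivot. If a class is drawn, then every drawn option other than $\star$ outputs that class with certainty. So an audit involving a class also involves $\star$.

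The remaining audits involve two pivots. Call one *long* if the pivots were disconnected or at distance more than $2\Lambda$ in $G$, and *short* otherwise.

The edges added by long audits form no cycle of length at most $2\Lambda+1$. If there were more than $2r$ of them, they would contain a subgraph of minimum degree three. A ball of radius $\lfloor\Lambda\rfloor$ in that subgraph would have more than $2^{\lfloor\Lambda\rfloor}\ge T$ vertices, which is impossible. So there are at most $2r$ long audits.

Two drawn pivots with positive angles have the same class. In a short audit, (2) therefore gives
$$h=1-\cos(\vartheta_u-\vartheta_{u'})\le\frac12\Big(\frac{\pi}{20\Delta}\cdot2\Lambda\mu\Big)^2\le p.$$
By (E3) there are at most $kp+\Lambda$ short audits. If $\mu=0$ there are none.

*Number of removals.* Class options charge each teacher at most $r\kappa^2$ in total, which is at most $B/2$ by (4). A removed teacher has thus been charged more than $B/2$ by pivot options. In one audit, pivot options charge less than $6R$ over all teachers. So the number removed is at most
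$$\frac{12R}{B}(3r+\Lambda+kp)=\frac{14400\Lambda^2}{\rho R}\Big(3r+\Lambda+\frac{2k\Lambda^2R^2}{\Delta^2}\Big).$$
This is at most $\Delta$ by (4) and (5). For a separated sequence the last term is absent, and (4) suffices. This completes the induction. ∎

*Proof of Theorem 3.* Put $M=\varepsilon\Delta$. We have $\lambda\le3\Lambda/\varepsilon$ and $\rho\ge\varepsilon^2/(6\Lambda)$. Conditions (1), (4) and $R\ge2w\alpha n$ therefore follow from
$$\max\Big\{\frac{150\Lambda^2}{M},\ \frac{12C_1\Lambda^4r}{M^2},\ 50w\Big\}\le\kappa\le\frac13. \tag{7}$$

For (a), choose
$$\kappa=\min\Big\{\frac13,\ \frac{M^2}{6C_1\Lambda^5k}\Big\},$$
which ensures (5). If $w>1/150$, replace $(r,w)$ by $(k,0)$ in the analysis. This changes the hypothesis by only a constant factor. Now (7) holds provided $M^3/(\Lambda^7k)$, $M^4/(\Lambda^9kr)$, $M^2/(\Lambda^5kw)$ and $M^2/(\Lambda^4r)$ exceed suitable constants. All four conditions follow from the hypothesis and $r\le k$.

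For (b), choose $\kappa=1/(6r)$. Every sequence is then separated by the triangle inequality, and (7) follows from the hypothesis.

There are at most $r_{\max}\le n^2$ pivots, so scores and shortest paths take $\mathrm{poly}(n,m)$ operations per round. ∎

## C The Lower Bound

### C.1 The Attack

We use the following result of Tardos (2008); see also Bun et al. (2014, Section 3).

**Theorem 10 (Tardos).** For $a$ users and $\xi\in(0,1)$, there is a random pair $(X,\mathrm{Trace})$, where $X\in\{0,1\}^{a\times J}$, $J=O(a^2\ln(2a/\xi))$ and $\mathrm{Trace}$ maps words in $\{0,1\}^J$ to sets of users, with these properties.

- For any randomized word $y$ computed from $X$, the probability that $y$ agrees with every constant column of $X$ and $\mathrm{Trace}(y)$ is empty is at most $\xi$.
- If $y$ is computed from the rows of $X$ other than $j$, then $\Pr[j\in\mathrm{Trace}(y)]\le\xi$.

Let the classes be $0$ and $1$. Make $\lfloor(1/2-\alpha)n\rfloor$ teachers constantly $0$, and equally many constantly $1$. The other $n_0$ teachers are *free*, where $2\alpha n\le n_0<2\alpha n+2$. If the free teachers agree, their vote is the only valid answer.

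Split the free teachers into $\nu=\lceil n_0/\lfloor1/\varepsilon\rfloor\rceil$ groups of size at most $\lfloor1/\varepsilon\rfloor$. Teachers in a group will be identical. Note that $\nu\le4\alpha\varepsilon n+5$.

Given $1\le L\le\nu$, split the groups into $L$ nonempty blocks of at most $\lceil\nu/L\rceil$ groups each. If $\nu\ge4$, then $n_0\le4\alpha n$ and each block has at most $16\alpha n/L$ teachers.

For $0\le i\le L$, let the *base ballot* $e_i$ have free teachers voting $1$ exactly in the first $i$ blocks.

**Proposition 11.** There are a random ensemble and a student making $O(L\nu^2\ln^2 2\nu)$ queries such that:

1. Every ballot agrees with some $e_i$, $1\le i\le L$, outside block $i$. If $L=\nu$, every ballot is a base ballot.
2. There are $O(\nu^2\ln(2\nu)/L)$ distinct ballots.
3. If $\delta\le1/(100n)$, no $(\varepsilon,\delta)$-differentially private aggregator answers all queries validly with probability at least $2/3$.

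*Proof.* For each block, independently draw a Tardos code whose users are its groups, with $\xi=1/(100\nu)$. Pad the codes with ignored zero columns to a common length $J=O((\nu/L)^2\ln2\nu)$.

The domain consists of base queries $x_0,\dots,x_L$, with ballots $e_0,\dots,e_L$, and *probes* $x_{i,l}$ for $i\in[L]$ and $l\in[J]$. The ballot of $x_{i,l}$ is column $l$ of the $i$-th code inside block $i$, and agrees with $e_i$ elsewhere. This gives the first two properties.

Let $K=\lceil1000\gamma L^3J\rceil$, where $1\le\gamma=O(\ln2\nu)$ is large enough that $2LJKe^{-\gamma/2}\le0.01$.

*The student.* The student does not know the codes. It keeps one current probe per block, starting with $l_i=1$, and arranges its queries in the chain
$$x_0,\ x_{1,l_1},\ x_1,\ \dots,\ x_{L,l_L},\ x_L.$$
Each of the $2L$ links of the chain has a counter, initially zero.

In round $t$, the student picks a uniform link and a uniform sign $\eta_t$. It queries the right end of the link if $\eta_t=1$, and the left end otherwise. Let $a_t=1$ if the answer is class $1$, and $a_t=0$ otherwise. The student adds $\eta_ta_t$ to the link's counter.

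A link *fires* if its counter exceeds $\sqrt{\gamma N}$ after its $N$-th visit. Its probe then receives a *verdict*: $1$ if the probe is the right end of the link, and $0$ if it is the left end. That probe is replaced by the next one of its block, with two fresh links.

The student stops when some block has $J$ verdicts, or after $K$ rounds. We then apply each block's tracing algorithm to its word of verdicts, filling missing entries with zeros.

*Verdicts agree with constant columns.* Suppose both ends of a link have the same ballot. Given the ensemble, the past and the choice of this link, the aggregator's input does not depend on $\eta_t$. The counter is then a martingale with increments at most one in magnitude. By Azuma's inequality and a union bound over $2LJ$ links and $K$ visit counts, no such link fires, except with probability $0.01$.

For an all-zero column, the probe's left link is of this kind, so its verdict can only be $0$. Symmetrically, an all-one column can only receive verdict $1$.

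*Some block finishes.* Define
$$V_t=\eta_ta_t\,\mathbf 1[\text{query }t\text{ is neither }x_0\text{ nor }x_L]+\mathbf 1[\text{query }t\text{ is }x_L].$$
An interior query is equally likely to have been chosen through either adjacent link. Its sign is therefore uniform and independent of its answer. So $V_t\in[-1,1]$ has conditional mean $1/(4L)$. By Azuma's inequality, the probability that $K$ rounds are played and $\sum_tV_t\le K/(8L)$ is at most $e^{-K/(128L^2)}\le0.01$.

If all answers are valid, then $x_0$ is answered by $0$ and $x_L$ by $1$. In that case $\sum_tV_t$ equals the sum of all counters, including discarded ones. A counter with $N$ visits is at most $\sqrt{\gamma N}+1$. By Cauchy–Schwarz,
$$\sum_tV_t\le\sqrt{2LJ\gamma K}+2LJ<\frac K{8L}.$$
Thus, except with probability $0.01$, validity of all answers implies that some block finishes.

*Tracing contradicts privacy.* Suppose all answers are valid with probability at least $2/3$. By the preceding two steps and Theorem 10, some group is accused with probability at least $2/3-0.02-L\xi>0.6$.

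Now replace the teachers of one group $S$ by constant functions. The verdicts no longer use its row of the code, so $S$ is accused with probability at most $\xi$. Since $|S|\varepsilon\le1$, group privacy, applied for each fixed choice of codes, bounds its original accusation probability by $e(\xi+|S|\delta)$. Summing over groups gives at most $e(\nu\xi+n\delta)<0.06$, a contradiction. ∎

### C.2 Proof of Theorem 4

Since $\nu\le5(\alpha\varepsilon n+1)$, it suffices to bound $\nu$ from below. Let $c_1>0$ be a sufficiently small constant.

Suppose $\nu\le c_1\min\{r,(kr)^{1/4}\}/\ln2k$. Take $L=\min\{\nu,\lceil\sqrt{k/r}\,\rceil\}$. The attack makes $O(c_1^2k)\le k$ queries. If $L=\nu$, it has at most $\nu+1\le r$ distinct ballots. Otherwise it has $O(c_1^2r)\le r$. Its sequences are thus always $(k,r,0)$-clustered, contradicting Proposition 11.

Suppose next that $w\ge18/r$ and $\nu\le c_1\sqrt{kw}/\ln2k$. Take $L=\min\{\nu,\lceil16/w\rceil\}$. Again there are at most $k$ queries. Every ballot is within $w\alpha n$ of one of the $L+1\le18/w\le r$ base ballots. This gives the same contradiction. ∎

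### C.3 Mechanisms That Inspect Teachers and Queries

We use one-time pads, as in Hardt and Ullman (2014). Give teacher $j$ a uniform pad $p_j\in\{0,1\}^K$, and let it answer a query $(t,y)$, with $y\in\{0,1\}^n$, by $p_j(t)\oplus y_j$. The student knows the pads and codes, and in round $t$ it chooses $y$ to produce the desired ballot.

Within a round, equal ballots give equal queries, so both martingale arguments are unchanged. When a group is replaced by constants, the mechanism no longer has that group's pads. The corresponding coordinates of the queries are then uniform, and the verdicts can be generated without the group's row. The rest of the proof applies as before.

## D Proofs of the Corollaries

*Proof of Corollary 5.* Since $N(w)\ge1/w$, we have $w_*\ge k^{-1/3}$. If $w_*\le1/2$, apply Theorem 3(a) with $w=2w_*$ and $r=\lfloor N(w)\rfloor<kw^2$. All three terms are $O(\sqrt{kw_*})$. If $w_*>1/2$, apply it with $(r,w)=(k,0)$.

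For the lower bound, suppose $\nu\le c_1\sqrt{kw_*}/\ln2k$ and take $L=\min\{\nu,\lceil32/w_*\rceil\}$. The attack makes at most $k$ queries. We check that it respects $N$ at every scale $w$.

The base ballots lie along a path of Hamming length $n_0$, and either $n_0\le4\alpha n$ or $n_0\le3$. So at most $9/w$ balls of radius $w\alpha n/2$ cover them. If $w\ge w_*$ or $L=\nu$, every ballot is within $w\alpha n/2$ of a base ballot, and $9/w\le N(w)$ balls of radius $w\alpha n$ suffice.

In the remaining case, the number of distinct ballots is $O(c_1^2kw_*^2)\le kw_*^2$. This is at most $N(w)$, by monotonicity and $w<w_*$. Proposition 11 now gives a contradiction. ∎

*Proof of Corollary 6.* We use three standard facts.

- VC dimension is finite exactly when dual VC dimension is finite (Assouad, 1983).
- With dual VC dimension $D$, the ballots are covered by $O_{D,\alpha}(w^{-D})$ balls of radius $w\alpha n$ (Haussler, 1995).
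- A class of infinite Littlestone dimension contains arbitrarily long threshold patterns, that is, hypotheses and points with $f_j(x_i)=\mathbf 1[j\le i]$ (Alon et al., 2019).

The upper bounds in cases 2 and 3 follow from Theorem 3(a). In case 2 take $w=k^{-1/(D+2)}$, and in case 3 take $(r,w)=(k,0)$.

For the lower bounds we may assume $n\le k$, so that $\delta\le1/(100n)$. In case 2, take $L=\nu$ in Proposition 11. Only base ballots occur, and a threshold pattern realizes them, including the constant teachers. In case 3, take $L=1$, with teachers from $\mathcal H$ that realize every binary ballot. In both cases, for each fixed code, a student who knows the code can reproduce the attack's ballot process using teachers in $\mathcal H$. The aggregator must therefore be valid on the attack, which gives the lower bounds.

For case 1, let $d$ be the Littlestone dimension. We use a splitting argument in the style of Malliaris and Shelah (2014). Consider a chain of ballots with consecutive $d_W$-distances at most $s=6R$. Let $S_0\subseteq W$ be the teachers who vote $0$ on its first ballot and $1$ on its last.

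Put $a_j=2^j(s+1)-s$, so that $a_0=1$ and $a_j=2a_{j-1}+s$. We claim that every $S\subseteq S_0$ with $|S|\ge a_j$ shatters a tree of depth $j$. This is trivial for $j=0$. For $j\ge1$, take the first ballot on which at least $a_{j-1}$ members of $S$ vote $1$. Fewer than $a_{j-1}+s$ do so, hence at least $a_{j-1}$ vote $0$. Place this query at the root and apply induction to both parts.

Thus $|S_0|<a_{d+1}$, and the same holds with $0$ and $1$ exchanged. The endpoints of the chain are at $d_W$-distance less than $2^{d+2}(6R+1)\le2^{d+5}R$.

With $\kappa=2^{-d-5}$, every sequence produced by $\mathcal H$ is therefore separated. Take $w=\kappa/50$. Haussler's bound gives $r=O_{\mathcal H,\alpha}(1)$, so (7) holds once $n\ge C_{\mathcal H,\alpha}\Lambda^2$. Propositions 7 and 9 finish the proof. ∎
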